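\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{setup}[thm]{Setup}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Gaus}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\netsortp}{\textsc{Netsor}$\top^+$}

\title{A Short Proof of the Architectural Universality of\\ Neural Tangent Kernel Training Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

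\begin{abstract}
\citet{YL} proved that any network expressible by a Tensor Program, trained by SGD in the NTK parametrization, follows kernel gradient descent in the infinite-width limit. Their proof unrolls training into a program, applies the Master Theorem, and recognizes the kernel as a sum over paths. We give a proof with none of these steps. It rests on one lemma: at width $n$, every vector of a program has polylogarithmic coordinates, and it moves a polylogarithmic Euclidean distance when the parameters move by $\log n$. The two claims prove each other, one instruction at a time, through permutation symmetry and Gaussian concentration. Applied to a single forward and backward pass, the lemma freezes the kernel on a ball that SGD does not leave.
\end{abstract}

\section{Introduction}

\citet{NTK} discovered that gradient descent on a very wide multi-layer perceptron is governed by the \emph{Neural Tangent Kernel} (NTK), the inner product of the network's parameter gradients at two inputs. In the terminology of \citet{TP2}, the theory has two parts.
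\begin{description}
\item[\normalfont\textsc{ntkInit}] At random initialization, the NTK has a deterministic infinite-width limit $\mathring\K$.
\item[\normalfont\textsc{ntkTrain}] In that limit, training acts on the outputs as kernel gradient descent with kernel $\mathring\K$.
\end{description}
Both parts are \emph{architecturally universal}: they hold for every network that can be written as a Tensor Program, a class that includes recurrent, convolutional and residual networks and Transformers. For \textsc{ntkInit} this is due to \citet{TP2}. For \textsc{ntkTrain} it is the main result of \citet[Theorem 5.3]{YL}.

\paragraph{Our Contribution}
We give a short proof of the latter theorem. The argument consists of Lemma~\ref{lem:main} and Section~\ref{sec:proof}, and its probabilistic tools are two classical Gaussian inequalities. Shared weights, transposes in the forward pass, averaging instructions, and trained input and output layers are all covered at once.

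The theorem is phrased in terms of limits at initialization, whose existence was known beforehand. We reprove their existence in Appendix~\ref{app:init}, so no result of the Tensor Programs series is assumed anywhere.

\section{Background}

Let $f(\xi;\theta)\in\R$ be the output of a network on input $\xi$. Given an input $\xi_t$ and a loss $\loss_t:\R\to\R$ at each time $t$, SGD performs the update
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\chi_t\nabla f(\xi_t;\theta_t),\qquad
\chi_t=\loss_t'(f_t(\xi_t)),\qquad f_t=f(\,\cdot\,;\theta_t).
\end{equation}
By the mean value theorem, some $\theta^*$ on the segment from $\theta_t$ to $\theta_{t+1}$ satisfies
\begin{equation}\label{eq:mvt}
f_{t+1}(\xi)-f_t(\xi)=-\chi_t\,\langle\nabla f(\xi;\theta^*),\nabla f(\xi_t;\theta_t)\rangle .
\end{equation}
The task is to replace this inner product by $\K(\xi,\xi_t)$, where
\[
\K(\xi,\xi')=\langle\nabla f(\xi;\theta_0),\nabla f(\xi';\theta_0)\rangle
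\]
is the NTK at initialization.

\paragraph{Previous Approaches vs Ours}
\citet{YL} compute the limit of the left side of \eqref{eq:mvt}. They write the whole run of SGD, with rescaled increments of all activations, as one program, and apply the Master Theorem of \citet{TP3}. This produces correction terms from the interaction of each matrix with its transpose. An induction over paths, together with gradient independence, then matches those terms to a path expansion of $\mathring\K$. The computation is carried out under simplifying assumptions, which are afterwards lifted one by one.

We follow the older strategy of showing that the gradient is almost constant near $\theta_0$ \citep{Lee,Lazy,LZB}. It requires no formula for $\mathring\K$. Its estimates have usually been derived separately for each family of architectures. We show that a single induction gives them for all programs.

\paragraph{Setup and Notations}
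The architecture, the training time $T$, and a finite set $\Xi$ of inputs are fixed while the width $n$ grows. The set $\Xi$ contains $\xi_0,\dots,\xi_{T-1}$ and any test inputs of interest. We write $\|\cdot\|$ for the Euclidean norm (the Frobenius norm on matrices), $\|\cdot\|_\op$ for the operator norm, and $\odot$ for the coordinatewise product.

An event is \emph{negligible} if its probability is $O(n^{-D})$ for every $D$. For random $R_n\ge0$ and deterministic $a_n>0$, we write
\[
R_n\prec a_n\quad\text{if, for some constant $C$, the event } R_n>(\log n)^C a_n \text{ is negligible.}
\]
Such bounds can be added and multiplied. By Borel--Cantelli, $R_n\prec n^{-1/2}$ implies $R_n\to0$ almost surely, whatever the dependence between different widths.

The two Gaussian inequalities are the following.
\begin{description}
\item[\normalfont(G1)] If $W\in\R^{n\times n}$ has iid $\Gaus(0,1/n)$ entries, then $\PP(\|W\|_\op>3)\le e^{-n/2}$ \citep[Theorem II.13]{DS}.
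\item[\normalfont(G2)] If $\theta_0$ is a standard Gaussian vector of any dimension and $S$ is a closed set with $\PP(\theta_0\in S)\ge\frac12$, then $\PP(\operatorname{dist}(\theta_0,S)>r)\le e^{-r^2/2}$ for all $r\geq 0$ \citep{ST,Borell}.
\end{description}

\section{Motivating Examples}

Two examples show what has to be proved. They are not used later.

\subsection{1 Hidden Layer}
Let $f=v^\top\phi(u\xi)/\sqrt n$, with $\xi\in\R$ and standard Gaussian $u,v\in\R^n$. Then $\nabla_uf=\xi\,v\odot\phi'(u\xi)/\sqrt n$. If $\phi'$ is $1$-Lipschitz, moving $u$ to $u+e$ changes this gradient by at most
\[
\xi^2\,\|v\|_\infty\|e\|/\sqrt n .
\]
An SGD step has $\|e\|$ of order one, so the change vanishes. The bound works because $v$ has no large coordinate. In a deeper network we need the same property for the hidden vectors.

\subsection{Tied Weights}
Let $y=Wx$, where $W=w/\sqrt n$, the matrix $w$ is standard Gaussian, and $x$ may depend on $w$. Now $y$ can have a large coordinate even if $x$ has none: if $x$ is the $\alpha$th row of $w$, then $y_\alpha$ is about $\sqrt n$.

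Consider how a network might select such a row. Taking $\alpha=1$ breaks the symmetry between neurons. Taking $\alpha$ to be the neuron with the largest bias is symmetric but unstable, since a small change of the biases then moves $x$ by order $\sqrt n$.

\paragraph{Key Idea}
A vector of norm about $\sqrt n$ that is both symmetric and stable has no large coordinate. By symmetry, any given coordinate is small on half of the parameter space. By (G2), the initialization is close to that half. By stability, the coordinate is then small at the initialization too. Small coordinates in turn make the next nonlinearity stable, so the argument can be repeated.

\section{Tensor Programs}

The parameter $\theta$ consists of a fixed number of vectors $b\in\R^n$ and matrices $w\in\R^{n\times n}$. Its initial value $\theta_0$ has iid $\Gaus(0,1)$ entries. Write $W=w/\sqrt n$, and let $A=\one\one^\top/n$ be the averaging matrix.

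\begin{defn}\label{def:program}
A \emph{program} is a finite list of instructions, independent of $n$. Each defines a vector $y=y(\theta)\in\R^n$ in one of three ways.
\begin{description}
\item[\normalfont\textsc{Param}] $y$ is a vector parameter.
\item[\normalfont\textsc{Nonlin}] $y=\psi(x^1,\dots,x^k)$, where $k\geq0$, the $x^i$ are earlier vectors, and $\psi:\R^k\to\R$ acts coordinatewise.
\item[\normalfont\textsc{MatMul}] $y=Mx$, where $x$ is an earlier vector and $M$ is some $W$, some $W^\top$, or $A$.
\end{description}
Every $\psi$ is required to be \emph{pseudo-Lipschitz}: $|\psi(s)-\psi(s')|\le C\|s-s'\|(1+\|s\|+\|s'\|)^p$ for some $C,p$.
\end{defn}

This is the language \netsortp{} of \citet[Section 4]{YL}, with each scalar $a$ stored as the vector $a\one$. A nonlinearity with scalar arguments is then an ordinary \textsc{Nonlin}, and their \textsc{Moment} instruction is a \textsc{Nonlin} followed by multiplication by $A$.

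Pseudo-Lipschitz functions grow polynomially and are closed under sums, products and composition. Applying the defining inequality to each coordinate gives, with a new constant $C$,
\begin{equation}\label{eq:pl}
\|\psi(\tilde x^1,\dots,\tilde x^k)-\psi(x^1,\dots,x^k)\|
\le C\delta\Big(1+\delta+\sum_i\|x^i\|_\infty\Big)^p,
\qquad \delta=\sum_i\|\tilde x^i-x^i\|.
\end{equation}

\paragraph{Symmetry}
Let $P$ be a permutation matrix. Replace every vector parameter $b$ by $Pb$ and every matrix parameter $w$ by $PwP^\top$. This preserves the law of $\theta_0$. Since $PAP^\top=A$, it also replaces every vector $y$ of the program by $Py$, by induction on the instructions. Hence \emph{the coordinates of $y(\theta_0)$ are identically distributed}.

\paragraph{Stability}
Define
\[
B=\{\theta:\|\theta-\theta_0\|\le\log n\},\qquad
\Delta y=\sup_{\theta\in B}\|y(\theta)-y(\theta_0)\|.
\]

\begin{lemma}\label{lem:main}
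Every vector $y$ of a program satisfies $\Delta y\prec1$ and $\|y(\theta_0)\|_\infty\prec1$.
\end{lemma}

\begin{proof}
We induct on the instructions. For \textsc{Param}, we have $\Delta y\le\log n$, and the second claim follows from the Gaussian tail bound. For \textsc{Nonlin}, the first claim follows from \eqref{eq:pl} and the second from the polynomial growth of $\psi$.

Let $y=Mx$. We have $\|M(\theta_0)\|_\op\prec1$, by (G1) or because $\|A\|_\op=1$. On $B$ we also have $\|M(\theta)-M(\theta_0)\|_\op\le\log n/\sqrt n$. Therefore
\[
\Delta y\le\|M(\theta_0)\|_\op\,\Delta x+\frac{\log n}{\sqrt n}\Big(\sqrt n\,\|x(\theta_0)\|_\infty+\Delta x\Big)\prec1 .
\]

Next, $\|y(\theta_0)\|\le\|M(\theta_0)\|_\op\sqrt n\,\|x(\theta_0)\|_\infty\prec\sqrt n$. Choose $\lambda=(\log n)^C$ so that $\|y(\theta_0)\|\le\lambda\sqrt n$ outside a negligible event. When this bound holds, at most $n/4$ coordinates exceed $2\lambda$ in absolute value. The coordinates are identically distributed, so $\PP(|y_\alpha(\theta_0)|>2\lambda)\le\frac14+o(1)$ for every $\alpha$. Thus, for large $n$, each of the deterministic closed sets
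\[
S_\alpha=\{\theta:|y_\alpha(\theta)|\le2\lambda\},\qquad\alpha=1,\dots,n,
\]
has Gaussian measure at least $\frac12$. By (G2), the ball $B$ meets every $S_\alpha$, except with the negligible probability at most $ne^{-(\log n)^2/2}$. If $B$ meets $S_\alpha$, then $|y_\alpha(\theta_0)|\le2\lambda+\Delta y$. Hence $\|y(\theta_0)\|_\infty\prec1$.
\end{proof}

\section{Universality of Kernel Dynamics}

\begin{setup}[NTK Parametrization]\label{setup}
On input $\xi=(\xi^1,\dots,\xi^k)\in(\R^d)^k$, the network outputs
\[
f(\xi;\theta)=v^\top z(\xi)/\sqrt n .
\]
Here $z(\xi)$ is the last vector of a program built from the embeddings $u^i\xi^i/\sqrt d$ and from vector and matrix parameters other than $v$. The matrices $u^i\in\R^{n\times d}$ need not be distinct. Each nonlinearity is differentiable, with pseudo-Lipschitz partial derivatives. All parameters, including $u^i$ and $v$, start iid $\Gaus(0,1)$ and are trained.
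\end{setup}

We regard the columns of $u^i$ as vector parameters. For fixed $\xi$, an embedding is a linear \textsc{Nonlin} of these columns, so Definition~\ref{def:program} applies.

The following known fact defines the limiting kernel. It involves no training, and Appendix~\ref{app:init} proves it.

\begin{prop}[Limits at initialization; \citealp{TP1,TP2,TP3}]\label{prop:init}
In Setup~\ref{setup}, $\K(\xi,\xi')$ and $\Sigma(\xi,\xi')=z(\xi)^\top z(\xi')/n$, evaluated at $\theta_0$, converge almost surely to deterministic limits $\mathring\K(\xi,\xi')$ and $\mathring\Sigma(\xi,\xi')$.
\end{prop}

Almost sure convergence refers to a \emph{coupling}, that is, a realization of the initializations of all widths on one probability space. Proposition~\ref{prop:init} holds for every coupling.

\begin{thm}[\textsc{ntkTrain}; \citealp{YL}, Theorem 5.3]\label{thm:main}
Train a network as in Setup~\ref{setup} by \eqref{eq:sgd}, with every $\loss_t'$ continuous.
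\begin{enumerate}
\item[(i)] There is a coupling under which $f_0$ converges almost surely on $\Xi$, to $\mathring f_0\sim\Gaus(0,\mathring\Sigma)$.
\item[(ii)] Under every such coupling, $f_t(\xi)$ converges almost surely to a random variable $\mathring f_t(\xi)$ for all $\xi\in\Xi$ and $t\le T$, and for $t<T$,
\begin{equation}\label{eq:kgd}
\mathring f_{t+1}(\xi)-\mathring f_t(\xi)=-\mathring\K(\xi,\xi_t)\,\loss_t'(\mathring f_t(\xi_t)).
\end{equation}
\end{enumerate}
In particular, the outputs converge jointly in distribution under any coupling.
\end{thm}

\begin{rem}[Comparison with the original statement]\label{rem:reading}
We have made three conventions of \citet{YL} explicit.
\begin{enumerate}
\item Their setup asks for ``polynomially bounded derivatives''. Their proof takes this to mean that $\psi'$ is pseudo-Lipschitz (their Section D.1.2), which is our hypothesis. It holds whenever the first and second derivatives are polynomially bounded, and it excludes the unsmoothed ReLU in both papers. The phrase cannot mean a bound on the first derivative alone, because the theorem is then false (Appendix~\ref{app:counter}).
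\item Their continuity assumption on the loss is used for $\loss_t'$, as they explain after their Assumption B.8.
\item Some convention on $f_0$ is unavoidable. If the widths were sampled independently, an almost sure limit of $f_0$ would be constant, by the zero-one law. They condition on $f_0$, while we couple the widths. Remark~\ref{rem:cond} recovers their version.
\end{enumerate}
\end{rem}

\subsection{Proof of Main Result}\label{sec:proof}

\paragraph{Backpropagation Is a Program}
This observation is from \citet{TP2}. Fix $\xi$. For each vector $x$ of the forward pass, let $dx=\sqrt n\,\nabla_xf$. Then $dz=v$. By the chain rule, every other $dx$ is a sum with one term for each use of $x$:
\begin{align*}
&M^\top dy &&\text{if } y=Mx,\\
&\partial_i\psi(x^1,\dots,x^k)\odot dy &&\text{if } y=\psi(x^1,\dots,x^k)\text{ and $x^i$ is $x$}.
\end{align*}
The matrices allowed in \textsc{MatMul} are closed under transposition, and each $\partial_i\psi$ is pseudo-Lipschitz. So the forward vectors, followed by the vectors $dx$ in reverse order, belong to one program. For $v$, for any other vector parameter $b$, and for any matrix parameter $w$,
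\begin{equation}\label{eq:grad}
\nabla_vf=\frac z{\sqrt n},\qquad
\nabla_bf=\frac{db}{\sqrt n},\qquad
\nabla_wf=\sum_{y=Wx}\frac{dy\,x^\top}n+\sum_{y=W^\top x}\frac{x\,dy^\top}n,
\end{equation}
where the sums run over the instructions of the forward pass. These identities hold at every $\theta$.

\paragraph{The Kernel Is Frozen on $B$}
By Lemma~\ref{lem:main}, for each vector $x$ of this program, $x/\sqrt n$ has norm $\prec1$ uniformly on $B$ and varies by $\prec n^{-1/2}$ over $B$. Since $\|xy^\top\|=\|x\|\|y\|$, the same two bounds hold for each outer product $xy^\top/n$. By \eqref{eq:grad}, they hold for $\nabla f(\xi;\cdot)$. Hence, for all $\xi,\xi'\in\Xi$,
\[
\sup_{\theta,\theta'\in B}\big|\langle\nabla f(\xi;\theta),\nabla f(\xi';\theta')\rangle-\K(\xi,\xi')\big|\prec n^{-1/2}.
\]
Since $\K\to\mathring\K$, under any coupling we have almost surely
\begin{equation}\label{eq:frozen}
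\sup_{\theta,\theta'\in B}\big|\langle\nabla f(\xi;\theta),\nabla f(\xi';\theta')\rangle-\mathring\K(\xi,\xi')\big|\longrightarrow0 .
\end{equation}

\paragraph{Getting Part (ii)}
Fix an outcome for which \eqref{eq:frozen} holds and $f_0$ converges on $\Xi$. We show by induction on $t$ that, as $n\to\infty$, the distance $\|\theta_t-\theta_0\|$ stays bounded and $f_t$ converges on $\Xi$. This holds for $t=0$.

Suppose it holds for $t$. Then $\theta_t\in B$ for large $n$, and $\chi_t\to\mathring\chi_t=\loss_t'(\mathring f_t(\xi_t))$ by continuity. By \eqref{eq:frozen},
\[
\|\theta_{t+1}-\theta_t\|^2=\chi_t^2\,\|\nabla f(\xi_t;\theta_t)\|^2\longrightarrow\mathring\chi_t^2\,\mathring\K(\xi_t,\xi_t).
\]
So $\|\theta_{t+1}-\theta_0\|$ stays bounded, and for large $n$ the segment from $\theta_t$ to $\theta_{t+1}$ lies in $B$. By \eqref{eq:frozen} again, the right side of \eqref{eq:mvt} tends to $-\mathring\chi_t\mathring\K(\xi,\xi_t)$. This completes the induction and proves \eqref{eq:kgd}.

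\paragraph{Getting Part (i)}
Let $r=|\Xi|$ and $n\ge r$. First sample all parameters except $v$. Let $H\in\R^{n\times r}$ have columns $z(\xi)/\sqrt n$, so that $H^\top H=\Sigma$. Take a measurable polar decomposition $H=Q\Sigma^{1/2}$ with $Q^\top Q=I_r$. Independently, draw one $\zeta\sim\Gaus(0,I_r)$ shared by all widths, and $v'\sim\Gaus(0,I_n)$. Set
\[
v=Q\zeta+(I-QQ^\top)v'.
\]
Given the other parameters, $v$ is standard Gaussian, so $\theta_0$ has the required law. By Proposition~\ref{prop:init} and continuity of the matrix square root, $f_0=H^\top v=\Sigma^{1/2}\zeta\to\mathring\Sigma^{1/2}\zeta$ almost surely. \qed

\begin{rem}[Conditioning on $f_0$]\label{rem:cond}
\citet[Section D.1.1]{YL} pin $f_0$ to an attainable vector $\mathtt f\in\R^r$ by adding $H\Sigma^+(\mathtt f-H^\top v)$ to $v$, and they use that the pseudoinverse $\Sigma^+$ stays bounded. In that situation the added vector has bounded norm under the coupling above. Our induction only needs a starting point at bounded distance from $\theta_0$ whose outputs converge. It therefore also gives \eqref{eq:kgd} with $\mathring f_0=\mathtt f$.
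\end{rem}

\paragraph{Extension}
The estimate \eqref{eq:frozen} holds separately for each block of parameters, and for any two outputs of a network with several readout vectors. So the same induction covers frozen layers, learning rate schedules, minibatches, and finitely many outputs.

\section{Related Works}

Deducing kernel dynamics from the regularity of the gradient on a ball is a standard method \citep{Lee,Lazy}, which \citet{RNTK} applied to recurrent networks. The closest precursor of our argument is \citet{LZB}. They traced the constancy of the NTK to the small sup norm of backpropagated vectors, in networks where each layer has its own parameters. \citet{ZLB} extended this to acyclic graphs with an independent weight on each edge, with modifications for skip connections and convolutions. Lemma~\ref{lem:main} supplies the sup norm bound when matrices are reused and transposed arbitrarily.

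Similar coordinate bounds for iterative algorithms have been proved by leave-one-out arguments \citep{BHX,Han}. Exchangeability has been combined with operator norm bounds in the study of deep linear networks \citep{CCFF}. The step we have not seen elsewhere is the joint induction of Lemma~\ref{lem:main}, in which (G2) turns stability on $B$ into the coordinate bound.

Within Tensor Programs, \citet{AMT} give convergence rates at initialization. \citet{Mosig} extends them to backward passes and finitely many gradient steps, using Gaussian conditioning and writing the steps as programs. That work gives $L^p$ rates, which we do not pursue. Its networks have neither transposes nor scalar feedback in the forward pass, and it assumes bounded Lipschitz derivatives and nondegenerate limiting Gram matrices.

\section{Conclusion}

The passage from \textsc{ntkInit} to \textsc{ntkTrain} does not require the limiting distribution of any vector during training. A Tensor Program treats all neurons alike, and Gaussian concentration turns this symmetry into stability of the forward and backward passes on a ball of growing radius. Any fixed number of SGD steps stays in that ball.

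\appendix

\paragraph{Appendix organization}
Appendix~\ref{app:init} proves Proposition~\ref{prop:init}, and can be skipped by a reader who accepts the known limits at initialization. Appendix~\ref{app:counter} gives the counterexample mentioned in Remark~\ref{rem:reading}, and is not part of the proof.

\section{Limits at Initialization}\label{app:init}

All vectors here are evaluated at $\theta_0$. Join the forward and backward passes on $\xi$ and $\xi'$ into one program. By \eqref{eq:grad}, both $\K(\xi,\xi')$ and $\Sigma(\xi,\xi')$ are fixed polynomials in the normalized inner products $x^\top y/n$ of its vectors. So Proposition~\ref{prop:init} follows, for every coupling, from the next lemma.

\begin{lemma}
For any vectors $x,y$ of a program, there is a constant $c$ with $|x^\top y/n-c|\prec n^{-1/2}$.
\end{lemma}

The method is Gaussian conditioning \citep{Bolt,BM,TP3}. As in \citet{Reeves}, we apply it to a comparison process instead of the program itself.

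\begin{proof}
The claim concerns only the law at each width, so we may use auxiliary randomness. Write $x\approx y$ if $\|x-y\|\prec1$. By (G1), \textsc{MatMul} preserves this relation.

Given independent standard Gaussian vectors $g^1,\dots,g^m\in\R^n$, call a vector \emph{ideal} if it equals $\varphi(g^1,\dots,g^m)$ for a pseudo-Lipschitz $\varphi$ independent of $n$. We call $\varphi$ its \emph{profile}, and view it in $L^2$ of the standard Gaussian measure. Ideal vectors $x,y$ with profiles $\varphi,\tilde\varphi$ satisfy $\|x\|_\infty\prec1$ and
\begin{equation}\label{eq:lln}
|x^\top y/n-\EV\varphi\tilde\varphi|\prec n^{-1/2}.
\end{equation}
To see this, clip the Gaussian entries at $\pm\log n$ and apply Hoeffding's inequality. Clipping changes the vectors only on a negligible event, and it changes the mean by $O(1/n)$. By Cauchy--Schwarz, \eqref{eq:lln} persists for vectors $x'\approx x$ and $y'\approx y$. It therefore suffices to show that every vector of the program is $\approx$ an ideal one, for a common family $g^1,\dots,g^m$.

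\emph{Induction hypothesis.}
We go through the instructions and enlarge the family as needed. Let $\mathcal F$ be the $\sigma$-field it generates. For each $W$ we keep two matrices $X,Y$ with ideal columns, which record the directions in which $W$ and $W^\top$ have been revealed. Let $P_X$ be the orthogonal projection onto the column span of $X$, and let $P_X^\perp=I-P_X$. We maintain three properties.
\begin{enumerate}
\item[(a)] The profiles of the columns of $X$ are orthonormal, and likewise for $Y$.
\item[(b)] Each column of $WX$ and of $W^\top Y$ is $\mathcal F$-measurable and $\approx$ an ideal vector.
\item[(c)] Given $\mathcal F$, the blocks $P_Y^\perp WP_X^\perp$ have the same joint law as the blocks $P_Y^\perp\tilde WP_X^\perp$, where the $\tilde W$ are fresh independent copies of the $W$.
\end{enumerate}
Initially the $g^i$ are the vector parameters and all $X,Y$ are empty. This handles \textsc{Param}. Inequality \eqref{eq:pl} handles \textsc{Nonlin}. If $x$ is $\approx$ an ideal vector with profile $\varphi$, then $Ax\approx(\EV\varphi)\one$ by \eqref{eq:lln}. It remains to treat $Wx$, since $W^\top x$ is symmetric.

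\emph{Inductive case.}
Let $x\approx\hat x$ with $\hat x$ ideal. If the profile of $\hat x$ lies in the span of the profiles of $X$, then $\hat x=Xc$ for a constant vector $c$, and (b) handles $Wx\approx WXc$. Otherwise, Gram--Schmidt on profiles gives $\hat x=Xc+sq$. Here $c$ and $s$ are constant, and $q$ is ideal, with a unit profile orthogonal to those of $X$. We must show that $Wq$ is $\approx$ an ideal vector.

By (a) and \eqref{eq:lln}, the matrices $X^\top X/n$ and $Y^\top Y/n$ are within $\prec n^{-1/2}$ of the identity, and $\|X^\top q\|\prec\sqrt n$. Hence $q'=P_X^\perp q\approx q$, and
\[
Wq\approx P_YWq'+P_Y^\perp Wq' .
\]
Outside a negligible event, the first term equals $Y(Y^\top Y/n)^{-1}(W^\top Y)^\top q'/n$. By (b) and \eqref{eq:lln}, it is $\approx Yc'$ for a constant vector $c'$. For the second term, take a fresh standard Gaussian vector $g'$ and set
\[
g=\frac{\sqrt n}{\|q'\|}P_Y^\perp Wq'+P_Yg'\qquad(\text{or } g=g'\text{ if }q'=0).
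\]
By (c), $g$ is standard Gaussian and independent of $\mathcal F$. Since $P_Y$ is $\mathcal F$-measurable and has bounded rank, $\|P_Yg\|\prec1$. Also $\big|\|q'\|/\sqrt n-1\big|\prec n^{-1/2}$ by \eqref{eq:lln}. So
\[
P_Y^\perp Wq'=\frac{\|q'\|}{\sqrt n}P_Y^\perp g\approx g,
\qquad\text{and therefore}\qquad Wq\approx Yc'+g .
\]

Append $g$ to the family and $q$ to $X$. Then $Yc'+g$ is ideal and (a) holds. Property (b) holds because $W(q-q')$ and $P_YWq'$ were already measurable, and $P_Y^\perp Wq'$ now is. Finally, the new $P_X^\perp$ annihilates $q'$, so $\tilde Wq'$ and $\tilde WP_X^\perp$ are independent given the old $\mathcal F$. Conditioning on $g$ thus leaves the law of the remaining blocks unchanged, which is (c).
\end{proof}

\section{A Bounded First Derivative Is Not Enough}\label{app:counter}

We give a nonlinearity that is everywhere differentiable with bounded gradient, for which the NTK converges but \eqref{eq:kgd} fails.

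Take a smooth $\rho:\R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\rho(s+k)^2=1$ for all $s$. Put $\rho_k(a)=\rho(k+\log_2|a|)$, with $\rho_k(0)=0$, and define
\[
\psi(g,a)=\sum_{k\ge1}\rho_k(a)\,4^{-k}\sin(4^kg).
\]
At most two terms are nonzero, and they have $|a|/2<2^{-k}<2|a|$. Thus $\psi=0$ for $|a|\geq1$, and
\[
|\psi|\le8a^2,\qquad|\partial_g\psi|\le2,\qquad|\partial_a\psi|\le C|a| .
\]
The first bound gives differentiability at $a=0$. So $\psi$ is differentiable everywhere, with bounded gradient.

Consider $f=v^\top\psi(u\xi,a)/\sqrt n$, where $a$ is the average of a vector parameter $b$. Train on $\xi=1$ with the loss $\loss_0(f)=f$. At initialization $|a|\prec n^{-1/2}$, so $\nabla_vf$ and $\nabla_bf$ have norm $\prec n^{-1/2}$. Moreover,
\[
\|\nabla_uf\|^2=\frac1n\sum_{\alpha=1}^nv_\alpha^2\Big(\sum_{k\geq1}\rho_k(a)\cos(4^ku_\alpha)\Big)^2 .
\]
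Given $a$, this is an average of iid variables with uniformly bounded fourth moments. Its conditional mean tends to $\frac12$ as $a\to0$, because $\EV\cos(4^ku_1)\cos(4^lu_1)-\frac12\delta_{kl}\to0$ as $k,l\to\infty$. Hence $\K(1,1)\to\frac12$ almost surely.

One SGD step moves $v$ and $b$ by $\prec n^{-1/2}$. So at both times $t=0,1$ we have $|a|\prec n^{-1/2}$ and $|f_t(1)|\le8a^2\|v\|\prec n^{-1/2}$. Therefore $\mathring f_1(1)-\mathring f_0(1)=0$, whereas \eqref{eq:kgd} predicts $-\frac12$.

\end{document}
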